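\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Threshold for Nodal Approximation of Hodge Laplacians\\ on Unknown Manifolds with Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nodal approximations of the Hodge Laplacian on $k$-forms, with absolute boundary conditions, on a compact Lipschitz domain in a smooth $d$-dimensional submanifold of $\BR^n$. Conforming nodal elements are known to converge to a wrong spectrum at reentrant corners. We show that this can be repaired without changing the div--curl energy. It suffices to average the boundary over a length $\rho$ well above the node spacing $h$, and to impose the boundary condition there by a penalty. For elements of degree $p$, each fixed eigenvalue is approximated with error $O(\rho+h^{2p}\rho^{-2p-1})$, and the eigenforms with the square root of this error. This holds for Lagrange elements on flat domains. It also holds for a local method that uses only a noise-free point cloud, with exact integration over fitted charts and no labeled boundary points. Thus $\rho=h^\beta$ gives convergence on every Lipschitz domain when $0<\beta<2p/(2p+1)$, and the best choice gives the eigenvalue rate $h^{p/(p+1)}$. For Lagrange elements we prove that the threshold is sharp: for every larger $\beta$, every $d\ge2$ and every $1\le k\le d-1$, there is a flat polyhedral manifold on which a harmonic form is lost.
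\end{abstract}

\section{Introduction}

The Hodge Laplacian extends the spectral methods of manifold learning from functions to vector fields and differential forms. Its low eigenforms provide a basis for smooth fields on the data, and its kernel represents the cohomology. When the manifold is known only through a point cloud, Laplacians on vector fields and forms have been estimated by kernels \cite{SW,Le}, by spectral expansions \cite{BG}, by interpolation \cite{HJP}, and by cochains \cite{LM,SKHT}. The available convergence theory concerns smooth manifolds. Sampled domains often have a boundary with edges and corners, and we know of no convergence theorem for the Hodge spectrum of a point cloud in this case.

Our starting point is the local curved mesh method of Peoples and Harlim \cite{PH}, which builds on \cite{LLZ,LZ}. It is a \emph{nodal} method. There is one tangent vector at each data point, the vectors are interpolated continuously, and the energy is integrated over polynomial charts fitted to the data. The analysis in \cite{PH} treats the Bochner Laplacian on closed surfaces, and manifolds with boundary are left as an open direction. For the Hodge Laplacian, this direction meets a classical obstacle. If no boundary condition is imposed, the gradient of every harmonic function has zero energy. If the condition is imposed exactly on a nonconvex polyhedron, then the admissible $H^1$ fields form a closed proper subspace of the energy space \cite{Co91}. Nodal elements then converge to the spectrum of a different operator, and they can miss harmonic fields. This failure is one of the standard motivations for finite element exterior calculus \cite{AFW}.

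Several remedies are known when the domain and a mesh are given. One can weight the divergence near the singular set \cite{CD02}, measure it in a weaker norm \cite{BoG,BC}, or use special meshes and elements \cite{BGN,CHH}. The closest to our approach is the boundary penalization of Costabel and Dauge. They proved that smooth fields are dense in the penalized energy space of a Lipschitz domain in $\BR^3$ \cite{CD98}; see \cite{CDM} for numerical experiments. Density gives convergence if the mesh is refined first and the penalty is strengthened afterwards. It does not say how the two limits may be coupled, and the penalty uses the exact normal, which a point cloud does not provide.

In this paper, we show that the obstacle is governed by a threshold between two length scales. We average the indicator function of the manifold over a length $\rho$ and integrate the usual div--curl energy over a superlevel set of this average. The normal component is penalized on the level set. For nodal elements of degree $p$ and spacing $h$, we prove that
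\begin{equation}\label{intro}
|\widehat\lambda_\ell-\lambda_\ell|\le C_\ell\big(\rho+h^{2p}\rho^{-2p-1}\big)
\end{equation}
whenever the bracket is small (Theorem~\ref{main}). The estimate holds on every compact Lipschitz domain in a smooth submanifold, in every dimension and form degree. It applies to Lagrange elements on flat domains and to a sparse symmetric scheme built from noise-free samples alone. For that scheme we assume that the dimension and a bound on the fill distance are known and that the local integrals are evaluated exactly. Two constants of the method must be chosen according to the geometry of the boundary, but the corners need not be located. With $\rho=h^{p/(p+1)}$ the error is $O(h^{p/(p+1)})$. As $p$ grows, this approaches the order $h$ that limits every method based on samples with fill distance $h$.

We also prove that the exponents are optimal for Lagrange elements (Theorem~\ref{sharp}). If $\rho\le h^\beta$ with $\beta>2p/(2p+1)$, there is a flat polyhedral example on which the discrete problem loses a harmonic form. For linear elements the threshold is $\rho=h^{2/3}$. In particular, averaging over a fixed number of neighbors is not enough. On the same family of examples, no Lagrange approximation has a better convergence exponent in the graph norm, however the boundary is treated.

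The proofs use several known ideas. The boundary estimate for forms is the Rellich identity behind the $H^{1/2}$ regularity theory of \cite{Co90,MMT}, and we combine it with a duality argument in the manner of Ne\v{c}as \cite{Ne}. The comparison of domains uses the bi-Lipschitz invariance of the de Rham complex \cite{Do,Pi}. The scheme combines the penalty method \cite{Ba}, partitions of unity \cite{MB}, and kernel estimates of the boundary \cite{BS}. The lower bounds use a dual singular function \cite{Gr}, which we modify so that it annihilates polynomials.

Section~\ref{sec:geometry} constructs the local charts and the rounded boundary. Section~\ref{sec:weak} defines the discrete eigenvalue problems, and Section~\ref{sec:conv} proves their convergence. Section~\ref{sec:sharp} contains the examples that establish sharpness. Three technical lemmas are proved in Appendix~\ref{app}.

\section{Local Metric and Boundary Learning}\label{sec:geometry}

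This section describes the geometric input of the method. We first recall the fitted charts of \cite{LZ,PH}, and then use them to construct a smooth substitute for the boundary.

\subsection{Setting}\label{sec:setting}

Let $\Mt\subset\BR^n$ be a smooth embedded submanifold without boundary, of dimension $d\ge2$. Let $M\subset\Mt$ be a compact connected Lipschitz domain with nonempty boundary. That is, $M$ is the closure of an open set which, near each boundary point and in suitable smooth coordinates, lies above the graph of a Lipschitz function. We write $\nu$ for the outer unit normal of the domain under consideration.

There is a smooth vector field $Z$ on $\Mt$ with $Z\cdot\nu\le-c<0$ almost everywhere on $\partial M$. Its flow $\varphi_s$ gives a bi-Lipschitz parameterization $(y,s)\mapsto\varphi_s(y)$ of a neighborhood of $\partial M$ by $\partial M\times[-s_0,s_0]$, in which $M$ is the set $\{s\ge0\}$ \cite{HMT}. We fix finitely many charts covering $\partial M$ in which $Z$ is the last coordinate field and $M$ lies above a Lipschitz graph.

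Fix a form degree $0\le k\le d$ and a polynomial degree $p\ge1$. Positive constants $C,c$ may depend on $M$, on the fixed parameters of the method, and on the eigenvalue index $\ell$. They do not depend on $h$, $\rho$, or the data.

\subsection{Local curved charts}

Let $X\subset M$ be a finite set such that every point of $M$ is within distance $h$ of $X$. The \emph{nodes} $x_1,x_2,\dots$ are a maximal $h$-separated subset of $X$, so they are $2h$-dense in $M$. Fix $R_0\ge10$, and let $K(i)$ be the set of nodes in $B(x_i,R_0h)$. Let $T_i$ be the span of the $d$ leading principal components of $K(i)$, and let $\pi_i$ be the orthogonal projection onto $T_i$. We fit a cubic polynomial $p_i:T_i\to T_i^\perp$ to the normal components of $K(i)-x_i$ by least squares, and set
\[
\widehat M_i=\{x_i+\xi+p_i(\xi):\ \xi\in T_i,\ |\xi|<R_0h\}.
\]
The tangent space of $\widehat M_i$ at $\xi=0$ is denoted by $\widehat T_i$.

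\begin{lem}\label{fit}
Let $R_0$ be sufficiently large and $h$ sufficiently small. Near $x_i$, the manifold $\Mt$ is the graph over $T_i$ of a function $z_i$ whose derivatives are bounded uniformly in $i$ and $h$. For $m\le\max(p,3)$, the least-squares polynomial $P$ of degree $m$ for data on $K(i)$ is unique, and
\[
\sup_{|\xi|\le R_0h}|\nabla^jP(\xi)|\le C_jh^{-j}\max_{K(i)}|\mathrm{data}|,\qquad j\ge0.
\]
In particular, $|\nabla^j(p_i-z_i)|\le Ch^{4-j}$ for $j\le3$, and the angle between $\widehat T_i$ and $T_{x_i}\Mt$ is $O(h^3)$.
\end{lem}

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,2]$ and to zero on $[3,\infty)$. Define
\[
\zeta_i(x)=\zeta(|x-x_i|/h),\qquad \phi_i=\zeta_i\prod_{j<i}(1-\zeta_j).
\]
Then $0\le\sum_i\phi_i\le1$ on $\BR^n$ and $\sum_i\phi_i=1$ on $M$. The supports have bounded overlap, and $|\nabla^j\phi_i|\le C_jh^{-j}$.

\subsection{Rounding of the boundary}

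Let $\kappa$ be a smooth radial function that is positive on the open unit ball and zero outside it, with integral one over $d$-planes through the origin. Put $\kappa_\rho(x)=\rho^{-d}\kappa(x/\rho)$. The averaged indicator of $M$ and its estimate from the data are
\begin{equation}\label{psi}
\psi_0(x)=\int_M\kappa_\rho(x-y)\,dy,\qquad
\widehat\psi(x)=\sum_i\Big(\int_{\widehat M_i}\phi_i\Big)\kappa_\rho(x-x_i).
\end{equation}
For $\psi=\psi_0$ or $\psi=\widehat\psi$, we define the \emph{rounded domain}
\[
U=\{x\in\Mt:\ \psi(x)>\tau\}.
\]

\begin{lem}\label{round}
There is $\tau_0\in(0,1)$ such that the following holds for each fixed $\tau\in(\tau_0,1)$. Let $\rho$ be sufficiently small, and if $\psi=\widehat\psi$, let $h/\rho$ be sufficiently small as well.
\begin{enumerate}
\item[(i)] We have $|\nabla^j\psi|\le C_j\rho^{-j}$ for every $j$, and $Z\psi\ge c/\rho$ at all points of $\Mt$ where $|\psi-\tau|\le c$. In particular, $\partial U$ is smooth and $Z\cdot\nu\le-c$ on $\partial U$.
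\item[(ii)] The set $U$ is contained in $M$, and it contains the points of $M$ at distance at least $\rho$ from $\partial M$. In the charts of Section~\ref{sec:setting}, it lies above a graph with Lipschitz constant at most $C$.
\item[(iii)] There is a $C$-bi-Lipschitz map from $\overline U$ onto $M$ that is the identity outside the $C\rho$-neighborhood of $\partial M$.
\end{enumerate}
\end{lem}

We fix such $R_0$ and $\tau$ for the rest of the paper. Notice that $U$ is smooth only below the scale $\rho$. Above this scale it is merely Lipschitz, with constants independent of $\rho$.

\section{Operator Approximation in Weak Form}\label{sec:weak}

\subsection{The Hodge Laplacian and the penalized energy}

On a Lipschitz domain $G$, let $\dd$ be the exterior derivative with its maximal domain in $L^2$, and let $\dd^*$ be its Hilbert space adjoint. The Hodge Laplacian $\Delta_G$ with absolute boundary conditions is the operator of the quadratic form $\|\dd u\|^2+\|\dd^*u\|^2$. It has a discrete spectrum $\lambda_1(G)\le\lambda_2(G)\le\cdots$ on $k$-forms, and its kernel has dimension equal to the Betti number $b_k(G)$ \cite{Pi,MMT}. We write $\lambda_\ell=\lambda_\ell(M)$. For $k=1$ this is the Hodge Laplacian on vector fields. If $M$ is oriented, the Hodge star transfers all our results to relative boundary conditions.

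Let $\delta$ denote the formal codifferential and $\iota_\nu$ the contraction with $\nu$. Norms with a subscript are $L^2$ norms over the indicated set. On $H^1$ forms on $U$, we define
\begin{equation}\label{qh}
q_h(v)=\|\dd v\|_U^2+\|\delta v\|_U^2+h^{-1}\|\iota_\nu v\|_{\partial U}^2 .
\end{equation}
Each method below consists of a finite-dimensional space and two quadratic forms $\widehat a,\widehat b$ on it. Its eigenvalues are
\[
\widehat\lambda_\ell=\min_{\dim S=\ell}\ \max_{0\ne W\in S}\frac{\widehat a(W)}{\widehat b(W)},
\]
where the value $+\infty$ is allowed. Eigenvectors with finite eigenvalues are chosen orthonormal for $\widehat b$.

\subsection{Lagrange elements on flat domains}\label{sec:lagrange}

Suppose that $M$ is a known domain in the flat manifold $\BR^a\times\BT^{d-a}$. We take $\psi=\psi_0$, computed with the flat distance; Lemma~\ref{round} holds with the same proof. Cover $M$ by a conforming simplicial mesh whose simplices have diameter at most $h$ and contain a ball of radius $ch$. A \emph{Lagrange form} is a $k$-form whose Cartesian components are continuous piecewise polynomials of degree at most $p$. The method uses the restrictions of these forms to $U$, with $\widehat a=q_h$ and $\widehat b=\|\cdot\|_U^2$. For $p=k=1$, these are the usual vector-valued hat functions.

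\subsection{Nodal forms on point clouds}\label{sec:cloud}

When only $X$ is known, we take $\psi=\widehat\psi$. The unknowns are $W=(W_i)$ with $W_i\in\Lambda^k\widehat T_i\subset\Lambda^k\BR^n$, and we put $|W|^2=h^d\sum_i|W_i|^2$. Let $P_j:T_j\to\Lambda^k\BR^n$ be the least-squares polynomial of degree $p$ for the values $W_i$ on $K(j)$. Then
\[
v_W(x)=\sum_j\phi_j(x)\,P_j\big(\pi_j(x-x_j)\big)
\]
is a smooth $k$-form on $\BR^n$. On any submanifold we use its pullback, together with the operators $\dd,\delta$ of that submanifold. Writing $\widehat U_i=\widehat M_i\cap\{\psi>\tau\}$ and $\widehat\Gamma_i=\widehat M_i\cap\{\psi=\tau\}$, we set
\begin{align*}
\widehat a(W)&=\sum_i\int_{\widehat U_i}\phi_i\big(|\dd v_W|^2+|\delta v_W|^2\big)
+\frac1h\sum_i\int_{\widehat\Gamma_i}\phi_i|\iota_\nu v_W|^2+\rho|W|^2,\\
\widehat b(W)&=\sum_i\int_{\widehat U_i}\phi_i|v_W|^2 .
\end{align*}
Here $\nu$ is the unit normal of $\widehat\Gamma_i$ in $\widehat M_i$. The charts need not agree on their overlaps, and no global mesh is formed. Both matrices are symmetric and have a bounded number of nonzero entries in each row. The small term $\rho|W|^2$ makes $\widehat a$ positive definite and absorbs the error of the charts, which is estimated next.

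\begin{lem}\label{chart}
If $\rho$ and $h/\rho$ are sufficiently small, then for all $W$,
\[
\big|\widehat a(W)-\rho|W|^2-q_h(v_W)\big|\le Ch|W|^2,\qquad
\big|\widehat b(W)-\|v_W\|_U^2\big|\le Ch^3|W|^2 .
\]
\end{lem}

\section{Convergence of Eigenvalues}\label{sec:conv}

In Section~\ref{sec:boundary}, we prove estimates on $U$ whose constants do not depend on $\rho$. Section~\ref{sec:rounding} compares the spectra of $U$ and $M$. Section~\ref{sec:variational} compares the discrete spectrum with that of $U$, and Section~\ref{sec:main} combines the two bounds. We use the notation
\[
\Err=\rho+h^{2p}\rho^{-2p-1},\qquad T_G=(1+\Delta_G)^{-1},\qquad \mu_j(G)=(1+\lambda_j(G))^{-1}.
\]
If $\Err$ is small, then so are $\rho$ and $h/\rho$. Testing with fixed smooth forms supported in the interior of $M$ shows that $\lambda_\ell(U)\le C$.

\subsection{Estimates near the boundary}\label{sec:boundary}

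Let $S_r=\{x\in U:\dist(x,\partial U)<r\}$. Norms and inner products without a subscript are taken over $U$ in this subsection. We recall Green's formula for $H^1$ forms,
\[
(\dd v,w)=(v,\delta w)+(v,\iota_\nu w)_{\partial U}.
\]
Since $U$ is smooth, the domain of $\Delta_U$ consists of the $H^2$ forms with $\iota_\nu w=0$ and $\iota_\nu\dd w=0$ \cite{Sc}. Such forms also satisfy $\iota_\nu\delta w=0$, because $\dd^*$ maps its domain into its kernel.

\begin{lem}\label{collar}
For every $H^1$ form $v$ on $U$, of any degree, and every $r>0$,
\[
\|v\|_{\partial U}^2+r^{-1}\|v\|_{S_r}^2\le C\big(\|v\|^2+\|\dd v\|^2+\|\delta v\|^2+\|\iota_\nu v\|_{\partial U}^2\big).
\]
\end{lem}

\begin{proof}
Put $Q=\|v\|^2+\|\dd v\|^2+\|\delta v\|^2$. The Lie derivative satisfies $\mathcal L_Zv=\dd\iota_Zv+\iota_Z\dd v$ and $\langle\mathcal L_Zv,v\rangle=\frac12Z|v|^2+O(|v|^2)$. Integrating and using Green's formula, we obtain
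\[
\frac12\int_{\partial U}(Z\cdot\nu)|v|^2=(\iota_Zv,\iota_\nu v)_{\partial U}+O(Q).
\]
Since $Z\cdot\nu\le-c$, this gives the bound for $\|v\|_{\partial U}^2$.

For the second term we may assume that $r$ is small. Let $g$ be equal to $v$ on $S_r$ and to zero elsewhere. Let $z\in H^2\cap H_0^1$ solve the Dirichlet problem $(1+\dd\delta+\delta\dd)z=g$. Integration along the flow of $Z$ gives $\|z\|_{S_r}\le Cr\|z\|_{H^1}$. By the Weitzenb\"ock formula, which has no boundary term on $H^1_0$,
\[
\|z\|_{H^1}^2\le C(g,z)\le Cr\|g\|\,\|z\|_{H^1}.
\]
Hence $\|z\|_{H^1}\le Cr\|g\|$.

Now consider the vector field $2\langle\nabla_Zz,\nabla z\rangle-|\nabla z|^2Z$. Its divergence is $-2\langle\nabla_Zz,\nabla^*\nabla z\rangle+O(|z|^2+|\nabla z|^2)$, and $\nabla^*\nabla z=g+O(|z|)$. Its normal component on $\partial U$ is $(Z\cdot\nu)|\nabla z|^2$, because $z$ vanishes there. Therefore
\[
\|\nabla z\|_{\partial U}^2\le C\big(\|g\|\,\|z\|_{H^1}+\|z\|_{H^1}^2\big)\le Cr\|g\|^2 .
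\]
Finally, Green's formula gives
\[
\|g\|^2=(v,g)\le C\sqrt Q\,\|z\|_{H^1}+C\|v\|_{\partial U}\|\nabla z\|_{\partial U}
\le C\sqrt r\,\big(\sqrt Q+\|v\|_{\partial U}\big)\|g\|.
\]
Dividing by $\|g\|$ completes the proof.
\end{proof}

The next lemma is the source of the exponent in \eqref{intro}.

\begin{lem}\label{reg}
Let $u$ be a unit vector in the span of the first $\ell$ eigenforms of $U$. For all $r>0$ and all integers $m\ge1$,
\[
\|u\|_{S_r}^2+\|\dd u\|_{S_r}^2+\|\delta u\|_{S_r}^2\le Cr,\qquad
\|\delta u\|_{\partial U}\le C,\qquad
\|u\|_{H^m(U)}^2\le C_m\rho^{1-2m}.
\]
\end{lem}

\begin{proof}
We may assume that $u$ is an eigenform. The forms $u$, $\dd u$ and $\delta u$ have zero normal component. They and their images under $\dd$ and $\delta$ are bounded in $L^2$. The first two estimates therefore follow from Lemma~\ref{collar}.

For $x\in\overline U$, put $r=c\max\{\rho,\dist(x,\partial U)\}$ with $c$ small, and dilate $B(x,2r)$ by $1/r$. The dilated metric has uniformly bounded derivatives. If the ball meets $\partial U$, then $r=c\rho$, and by Lemma~\ref{round}(i) the dilated boundary is a graph with uniformly bounded derivatives. The absolute boundary value problem is elliptic \cite{Sc}, so the local estimates for elliptic systems \cite{ADN} give
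\[
\|\nabla^mu\|_{B(x,r)\cap U}\le C_mr^{-m}\|u\|_{B(x,2r)\cap U}.
\]
Cover $U$ by such balls, with bounded overlap of the doubled balls, and group them by size. This yields
\[
\|\nabla^mu\|^2\le C_m\sum_{j\ge0}(2^j\rho)^{-2m}\|u\|_{S_{C2^j\rho}}^2
\le C_m\sum_{j\ge0}(2^j\rho)^{1-2m}\le C_m\rho^{1-2m}.\qedhere
\]
\end{proof}

\subsection{The rounding error}\label{sec:rounding}

Both spectral comparisons use the following form of Ky Fan's inequality.

\begin{lem}\label{fan}
Let $T$ be compact and self-adjoint with $0<T\le1$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, and let $\Pi$ be the projection onto its first $\ell$ eigenvectors. If the Gram matrix of $v_1,\dots,v_\ell$ is $I+O(\epsilon)$, then
\[
\sum_{j\le\ell}(v_j,Tv_j)+(\mu_\ell-\mu_{\ell+1})\sum_{j\le\ell}\|v_j-\Pi v_j\|^2\le\sum_{j\le\ell}\mu_j+C\epsilon .
\]
\end{lem}

\begin{proof}
We may assume that $\epsilon$ is small. Orthonormalization changes each $v_j$ by $O(\epsilon)$, so it suffices to treat $\epsilon=0$. Let $u_i$ be the eigenvectors, and put $s_i=\sum_j(v_j,u_i)^2\in[0,1]$. Then $\sum_j(v_j,Tv_j)=\sum_i\mu_is_i$, and
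\[
\sum_{i\le\ell}(1-s_i)=\sum_{i>\ell}s_i=\sum_j\|v_j-\Pi v_j\|^2 .
\]
Use $\mu_i\ge\mu_\ell$ for $i\le\ell$ and $\mu_i\le\mu_{\ell+1}$ for $i>\ell$.
\end{proof}

Forms on $U$ are extended by zero when they are regarded as elements of $L^2(M)$.

\begin{lem}\label{domain}
For small $\rho$, we have $|\lambda_\ell(U)-\lambda_\ell|\le C\rho$. If $\lambda_\ell<\lambda_{\ell+1}$, then each of the first $\ell$ unit eigenforms of $U$ is within $C\sqrt\rho$, in $L^2(M)$, of the span of the first $\ell$ eigenforms of $M$.
\end{lem}

\begin{proof}
Let each of $G$ and $G'$ be either $M$ or a rounded domain of scale at most $\rho$. By Lemma~\ref{round}(iii), they are related by a $C$-bi-Lipschitz map that is the identity outside the $C\rho$-neighborhood $S$ of $\partial M$. Pullback by this map is an isomorphism on $L^2$ that commutes with the maximal operator $\dd$ \cite{Pi}. We may thus regard $G'$ as $G$ with a second inner product $(v,w)'=(Av,w)$. Here $A$ acts pointwise on forms of each degree, $c\le A\le C$, and $A=I$ outside $S$. The adjoint of $\dd$ for the second inner product is $\dd'=A^{-1}\dd^*A$.

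Choose orthonormal eigenforms $v_1,\dots,v_\ell$ of $G'$, each satisfying $\dd v_j=0$ or $\dd'v_j=0$. This is possible by the Hodge decomposition. Put
\[
\epsilon=\sum_{j\le\ell}\big(\|v_j\|_S^2+\|\dd v_j\|_S^2+\|\dd'v_j\|_S^2\big).
\]
Set $\widetilde v_j=v_j$ if $v_j$ is closed, and $\widetilde v_j=Av_j$ otherwise. The Gram matrix of the $\widetilde v_j$ in $L^2(G)$ is $I+O(\epsilon)$. Let $w=T_G\widetilde v_j$, so that $\|w\|^2+\|\dd w\|^2+\|\dd^*w\|^2=(\widetilde v_j,T_G\widetilde v_j)$.

If $v_j$ is closed, then so is $w$, and $v_j=w+\dd\dd^*w$. Pairing with $Av_j$ gives
\[
1=(Av_j,w)+(A\dd'v_j,\dd^*w).
\]
Otherwise $\dd^*\widetilde v_j=0$. Then $\dd^*w=0$ and $Av_j=w+\dd^*\dd w$, and pairing with $v_j$ gives
\[
1=(v_j,w)+(\dd v_j,\dd w).
\]
In both cases the Cauchy--Schwarz inequality yields $1\le(1+\lambda_j(G')+C\epsilon)(\widetilde v_j,T_G\widetilde v_j)$. Write $\Sigma_\ell(G)=\sum_{j\le\ell}\mu_j(G)$. By Lemma~\ref{fan},
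\begin{equation}\label{compare}
\Sigma_\ell(G')+\big(\mu_\ell(G)-\mu_{\ell+1}(G)\big)\sum_{j\le\ell}\|\widetilde v_j-\Pi\widetilde v_j\|^2\le\Sigma_\ell(G)+C\epsilon .
\end{equation}

If $G'$ is a rounded domain, then $\epsilon\le C\rho$ by Lemma~\ref{reg}. Let $U_t$ be the rounded domain defined by $\psi_0$ at a scale $t\le\rho$. We obtain
\[
\Sigma_\ell(U)\le\Sigma_\ell(M)+C\rho,\qquad \Sigma_\ell(U_t)\le\Sigma_\ell(U)+C\rho .
\]
Next apply \eqref{compare} with $G'=M$, $G=U_t$, and $t$ in place of $\rho$. The eigenforms of $M$ are fixed and the volume of $S$ tends to zero, so $\epsilon\to0$ as $t\to0$. Hence $\Sigma_\ell(M)\le\liminf_{t\to0}\Sigma_\ell(U_t)$. It follows that $|\Sigma_\ell(U)-\Sigma_\ell(M)|\le C\rho$. Subtracting the same estimate for $\ell-1$ gives the eigenvalue bound.

If $\lambda_\ell<\lambda_{\ell+1}$, then \eqref{compare} with $G'=U$ and $G=M$ now gives $\|\widetilde v_j-\Pi\widetilde v_j\|^2\le C\rho$. The form $\widetilde v_j$ agrees with the $j$th eigenform of $U$ outside $S$, and both have norm at most $C\sqrt\rho$ on $S$. This proves the second assertion.
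\end{proof}

\subsection{Variational approximation}\label{sec:variational}

The trial forms do not satisfy the boundary condition. The following inequality shows that this cannot create spurious low modes.

\begin{lem}\label{dual}
For every $H^1$ form $v$ on $U$ and every $h>0$,
\[
\|v\|_U^4\le\big(\|v\|_U^2+q_h(v)\big)\big((v,T_Uv)+Ch\|v\|_U^2\big).
\]
\end{lem}

\begin{proof}
For $w$ in the domain of $\Delta_U$, Green's formula gives
\begin{equation}\label{green}
(v,\Delta_Uw)=(\dd v,\dd w)+(\delta v,\delta w)+(\iota_\nu v,\delta w)_{\partial U}.
\end{equation}
Take $w=T_Uv$ and add $(v,w)$ to both sides. The left side becomes $\|v\|_U^2$. By the Cauchy--Schwarz inequality,
\[
\|v\|_U^4\le\big(\|v\|_U^2+q_h(v)\big)\big((v,T_Uv)+h\|\delta w\|_{\partial U}^2\big).
\]
The form $\delta w$ is coclosed and has zero normal component. Also $\|\dd\delta w\|_U\le\|\Delta_Uw\|_U\le\|v\|_U$, since $\dd\delta w$ and $\delta\dd w$ are orthogonal. Lemma~\ref{collar} gives $\|\delta w\|_{\partial U}\le C\|v\|_U$.
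\end{proof}

Let $\widehat v_j$ denote the restriction to $U$ of the form represented by the $j$th discrete eigenvector.

\begin{lem}\label{discrete}
For both methods of Section~\ref{sec:weak}, if $\Err$ is sufficiently small, then $|\widehat\lambda_\ell-\lambda_\ell(U)|\le C\Err$. If $\lambda_\ell<\lambda_{\ell+1}$, then $\widehat v_1,\dots,\widehat v_\ell$ are within $C\sqrt\Err$, in $L^2(U)$, of the span of the first $\ell$ eigenforms of $U$.
\end{lem}

\begin{proof}
We treat the point cloud method first. Let $u$ be a unit vector in the span of the first $\ell$ eigenforms of $U$. Stein's extension operator is bounded on all Sobolev spaces simultaneously, with constants depending only on the order and the Lipschitz character of the domain \cite[Chapter VI]{St}. By Lemma~\ref{round}(ii), it extends $u$ to a form on $\Mt$ with $\|u\|_{L^2}\le C$ and $\|u\|_{H^m}^2\le C_m\rho^{1-2m}$ for $m\ge1$.

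Let $B_i=\Mt\cap B(x_i,2R_0h)$. The scaled Sobolev inequality gives
\[
h^d\sum_i\sup_{B_i}|\nabla^ju|^2\le C\sum_{m=0}^dh^{2m}\|u\|_{H^{j+m}}^2 .
\]
Since $h\le\rho$, the right side is at most $C$ for $j=0$, and at most $C\rho^{-2p-1}$ for $j\le p+1$.

Define $W_i$ as the projection of $u(x_i)$ onto $\Lambda^k\widehat T_i$. Then $|W|\le C$, and $|W_i-u(x_i)|\le Ch^3|u(x_i)|$. Compare each $P_j$ with the Taylor polynomial of degree $p$ of the ambient components of $u$, regarded as functions on $T_j$. By Lemma~\ref{fit} and the bounds on $\phi_j$, the error $e=v_W-u$ satisfies
\begin{equation}\label{interp}
\|e\|_U+h\|\nabla e\|_U\le C\big(h^{p+1}\rho^{-p-1/2}+h^3\big)\le Ch\sqrt\Err .
\end{equation}
The divergence theorem for $|e|^2Z$ gives
\[
\|e\|_{\partial U}^2\le C\|e\|_U\big(\|e\|_U+\|\nabla e\|_U\big)\le Ch\Err .
\]
Thus $q_h(e)\le C\Err$. By \eqref{green} and Lemma~\ref{reg}, the bilinear form of $q_h$ satisfies
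\[
|q_h(u,e)|=\big|(e,\Delta_Uu)-(\iota_\nu e,\delta u)_{\partial U}\big|\le C\sqrt{h\Err}\le C\Err .
\]
Together with Lemma~\ref{chart}, this gives $\widehat a(W)\le\lambda_\ell(U)+C\Err$ and $\widehat b(W)\ge1-C\Err$. The map $u\mapsto W$ is linear, so the min--max principle shows that
\begin{equation}\label{upper}
\widehat\lambda_j\le\lambda_j(U)+C\Err,\qquad j\le\ell .
\end{equation}

Now let $W^{(j)}$ be the $j$th discrete eigenvector. By \eqref{upper}, we have $\rho|W^{(j)}|^2\le\widehat\lambda_j\le C$. Lemma~\ref{chart} shows that the Gram matrix of $\widehat v_1,\dots,\widehat v_\ell$ in $L^2(U)$ is $I+O(h^3/\rho)$. It also gives $q_h(\widehat v_j)\le\widehat\lambda_j$, since $Ch\le\rho$. By Lemma~\ref{dual},
\[
(\widehat v_j,T_U\widehat v_j)\ge(1+\widehat\lambda_j)^{-1}-Ch .
\]
Lemma~\ref{fan} then yields
\[
\sum_{j\le\ell}\Big(\frac1{1+\widehat\lambda_j}-\mu_j(U)\Big)
+\big(\mu_\ell(U)-\mu_{\ell+1}(U)\big)\sum_{j\le\ell}\|\widehat v_j-\Pi\widehat v_j\|_U^2\le Ch .
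\]
By \eqref{upper}, each term of the first sum is at least $-C\Err$. Hence each is also at most $C\Err$, which proves the eigenvalue bound. If $\lambda_\ell<\lambda_{\ell+1}$, then $\mu_\ell(U)-\mu_{\ell+1}(U)\ge c$ by Lemma~\ref{domain}, and the bound for the eigenforms follows.

For Lagrange elements, the nodal interpolant of the extended form satisfies \eqref{interp}. The rest of the argument is the same, with no chart error and no term $\rho|W|^2$.
\end{proof}

\subsection{Main result}\label{sec:main}

Lemmas~\ref{domain} and~\ref{discrete} combine to give the convergence theorem.

\begin{theo}\label{main}
Let $M$ be a compact connected Lipschitz domain with nonempty boundary in a smooth embedded submanifold of $\BR^n$ of dimension $d\ge2$. Let $0\le k\le d$, $p\ge1$ and $\ell\ge1$. Consider the point cloud method of Section~\ref{sec:cloud} for any finite set $X\subset M$ with fill distance at most $h$, or the Lagrange method in the flat setting of Section~\ref{sec:lagrange}. Fix $R_0$ and $\tau$ as in Lemmas~\ref{fit} and~\ref{round}. There are constants $C,c>0$, independent of $h$, $\rho$ and $X$, such that
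\[
|\widehat\lambda_\ell-\lambda_\ell|\le C\Err\qquad\text{whenever}\qquad \Err=\rho+h^{2p}\rho^{-2p-1}\le c .
\]
If moreover $\lambda_\ell<\lambda_{\ell+1}$, then $\widehat v_1,\dots,\widehat v_\ell$ are within $C\sqrt\Err$, in $L^2(M)$, of the span of the first $\ell$ eigenforms of $M$.
\end{theo}

Applying the last statement at both ends of a multiple eigenvalue gives the convergence of each eigenspace. When $\Err$ is small, exactly $b_k(M)$ discrete eigenvalues lie below $\sqrt\Err$.

\begin{coro}\label{cor}
In the setting of Theorem~\ref{main}, let $\rho=h^\beta$.
\begin{enumerate}
\item[(i)] If $0<\beta<2p/(2p+1)$, then $\widehat\lambda_\ell\to\lambda_\ell$ as $h\to0$, for every $\ell$.
\item[(ii)] If $\beta=p/(p+1)$, then $|\widehat\lambda_\ell-\lambda_\ell|\le Ch^{p/(p+1)}$ for small $h$.
\item[(iii)] Let $X$ consist of $N$ independent samples from a density bounded below on $M$. Take $\beta=p/(p+1)$ and $h=C_1(\log N/N)^{1/d}$ with $C_1$ sufficiently large. For large $N$, with probability at least $1-1/N$,
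\[
|\widehat\lambda_\ell-\lambda_\ell|\le C\Big(\frac{\log N}N\Big)^{\frac{p}{(p+1)d}} .
\]
\end{enumerate}
\end{coro}

\begin{proof}
The first two statements follow by substitution. For the third, cover $M$ by $Ch^{-d}$ balls of radius $h/2$ centered in $M$. Each has probability at least $ch^d$, because $M$ is Lipschitz. The probability that one of them is empty is at most $Ch^{-d}e^{-cNh^d}\le1/N$.
\end{proof}

\begin{remark}
A fill distance of order $h$ cannot guarantee an error of smaller order than $h$. An $h$-dense subset of the flat unit ball is also $2h$-dense in the ball of radius $1+h$, and the eigenvalues of these two balls differ by the factor $(1+h)^2$.
\end{remark}

\section{Sharpness on Example Manifolds}\label{sec:sharp}

In this section, we consider the Lagrange elements of Section~\ref{sec:lagrange}. A continuous piecewise polynomial form that is closed and coclosed is a single polynomial. We prove a quantitative version of this fact and apply it near a corner, where a harmonic form is far from every polynomial.

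\subsection{A manifold with a reentrant edge}

Let $1/2<\alpha<1$ and $\omega=\pi/\alpha$. Let $\Omega$ be an open square from whose interior a closed triangle has been removed. One vertex of the triangle is at the origin, and near it $\Omega$ is the sector $\{z=re^{i\theta}:0<\theta<\omega\}$. Put
\[
M=\overline\Omega\times\BT^{d-2},
\]
where the torus has unit volume and coordinates $t$. For $d=2$ this factor is a point.

Let $1\le k\le d-1$ and $\dd t_I=\dd t_1\wedge\dots\wedge\dd t_{k-1}$. Let $H$ be the harmonic function on $\Omega$ that equals zero on the triangle and one on the boundary of the square. Then $(\star\dd H)\wedge\dd t_I$ belongs to the kernel of $\Delta_M$. We denote its unit multiple by $u$.

For a $k$-form $v$, let $f_1$ and $f_2$ be the coefficients of $\dd x_1\wedge\dd t_I$ and $\dd x_2\wedge\dd t_I$, and set $F_v=f_1-if_2$. Expanding $H$ in the functions $r^{m\alpha}\sin(m\alpha\theta)$, we find that near the origin
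\begin{equation}\label{expansion}
F_u=\sum_{m\ge1}a_mz^{m\alpha-1},\qquad a_m\in\BR,\quad a_1\ne0 .
\end{equation}
Indeed, $a_1$ is a nonzero multiple of $\int_0^\omega H\sin(\alpha\theta)\,d\theta$, and $H>0$ in $\Omega$.

\subsection{Rigidity of Lagrange forms}

Choose a smooth real function $\chi$, equal to one on $[0,1]$ and to zero on $[2,\infty)$, such that
\begin{equation}\label{moments}
\int_0^\infty r^{j+1-\alpha}\chi'(r)\,dr=0,\qquad j=0,\dots,p .
\end{equation}
This is possible because $1,r^{1-\alpha},\dots,r^{p+1-\alpha}$ are linearly independent on $(1,2)$. With $\chi_R(r)=\chi(r/R)$, define
\[
L_Rv(\theta,t)=\int_0^\infty F_v(re^{i\theta},t)\,r^{1-\alpha}\chi_R'(r)\,dr .
\]

\begin{lem}\label{rigid}
Let $Ch\le R\le c$, and let $J$ be an interval of angles. Suppose that the closed $h$-neighborhood $G$ of $\{R\le r\le2R,\ \theta\in J\}\times\BT^{d-2}$ lies in $M$. Then every Lagrange form $v$ satisfies
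\[
\int_{\BT^{d-2}}\int_J|L_Rv|\,d\theta\,dt\le CR^{1-\alpha}\Big(\frac Rh\Big)^p\big(\|\dd v\|_G+\|\delta v\|_G\big).
\]
The same estimate holds for any other center of the polar coordinates.
\end{lem}

\begin{proof}
For a simplex $\sigma$, put $\epsilon_\sigma=\|\dd v\|_\sigma+\|\delta v\|_\sigma$. Suppose that $\sigma$ and $\sigma'$ share a facet. The difference $g$ of the polynomials that represent $v$ on them vanishes on the hyperplane $\{s=0\}$ containing that facet.

A polynomial form that vanishes on $\{s=0\}$ and is closed and coclosed must be zero. To see this, let $s^jg_j$, with $j\ge1$, be its term of lowest order in $s$. Then $\dd s\wedge g_j=0$ and $\iota_{\partial_s}g_j=0$, so $g_j=0$. Equivalence of norms on polynomials, scaling, and shape regularity therefore give, on the facet,
\begin{equation}\label{jump}
|\nabla^jg|\le Ch^{1-j-d/2}(\epsilon_\sigma+\epsilon_{\sigma'}),\qquad 0\le j\le p .
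\end{equation}

By \eqref{moments}, we can write $r^{1-\alpha}\chi_R'=\Theta^{(p+1)}$, where $\Theta$ is supported in $[R,2R]$ and $|\Theta^{(p-j)}|\le CR^{j+1-\alpha}$. Almost every ray passes from one simplex to the next through the interior of a facet. Integrate by parts $p+1$ times on each piece of such a ray. Since $F_v$ has degree at most $p$ on each piece, only the jumps remain. By \eqref{jump}, a crossing from $\sigma$ to $\sigma'$ contributes to $|L_Rv|$ at most
\[
CR^{1-\alpha}(R/h)^ph^{1-d/2}(\epsilon_\sigma+\epsilon_{\sigma'}).
\]
The parameters $(\theta,t)$ of the rays crossing a given facet have measure at most $Ch^{d-1}/R$. At most $CR^2h^{-d}$ simplices are involved, and they lie in $G$. Hence $\sum_\sigma\epsilon_\sigma\le CRh^{-d/2}(\|\dd v\|_G+\|\delta v\|_G)$. Multiplying these three bounds proves the lemma.
\end{proof}

\subsection{Lower bounds}

\begin{theo}\label{sharp}
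Let $d\ge2$, $1\le k\le d-1$, $p\ge1$, and $\frac12<\alpha<\frac{p+2}{2p+2}$. Let $M$ and $u$ be as above, and put $b=b_k(M)$. Consider any family of meshes as in Section~\ref{sec:lagrange}.
\begin{enumerate}
\item[(a)] If $\beta>p/(p+1-\alpha)$ and $0<\rho\le h^\beta$, then the Lagrange method satisfies
\[
\liminf_{h\to0}\widehat\lambda_b>0=\lambda_b .
\]
\item[(b)] Let $M_h=\{x\in M:\dist(x,\partial M)>h^{p/(p+1)}\}$. For small $h$, every Lagrange form $v$ satisfies
\[
\|v-u\|_{M_h}+\|\dd v\|_{M_h}+\|\delta v\|_{M_h}\ge c\,h^{\alpha p/(p+1)} .
\]
\end{enumerate}
\end{theo}

\begin{proof}
We begin with (b). Take $R=2h^{p/(p+1)}$ and $J=[\omega/3,2\omega/3]$. Then the set $G$ of Lemma~\ref{rigid} lies in $M_h$. By \eqref{expansion}, we have $|L_Ru|=|a_1|+O(R^\alpha)$. By the Cauchy--Schwarz inequality, the integral of $|L_R(v-u)|$ over $J\times\BT^{d-2}$ is at most $CR^{-\alpha}\|v-u\|_G$. Since $R(R/h)^p=2^{p+1}$, Lemma~\ref{rigid} gives
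\[
c\le CR^{-\alpha}\big(\|v-u\|_G+\|\dd v\|_G+\|\delta v\|_G\big),
\]
which proves (b).

For (a), suppose that $\widehat\lambda_b\to0$ along a sequence $h\to0$. The forms $\widehat v_1,\dots,\widehat v_b$ are orthonormal, and Lemma~\ref{dual} gives $(\widehat v_j,T_U\widehat v_j)\to1$. By Lemmas~\ref{fan} and~\ref{domain}, their distances to the $b$-dimensional kernel of $\Delta_M$ tend to zero. Hence there are linear combinations $v$ of these forms with
\[
q_h(v)\to0,\qquad v\to u\quad\text{in }L^2(M).
\]

The function $\psi_0$ does not depend on $t$. Along a side of $\Omega$, at distance at least $C\rho$ from the vertices, it depends only on the distance to that side. Thus there is a translate $\Sigma$ of the sector $\{0<\theta<\omega\}$, by a vector of length $O(\rho)$, such that $U$ agrees with $\Sigma\times\BT^{d-2}$ in the region $C\rho<r<3r_0$. Here $r_0>0$ is fixed and small. We center the polar coordinates at the vertex of $\Sigma$ and define
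\[
\mathcal F_R(v)=\re\int_{\BT^{d-2}}\int_0^\omega e^{i(1-\alpha)\theta}L_Rv\,d\theta\,dt
=2\re\int_\Sigma F\,z^{-\alpha}\,\bar\partial\chi_R ,
\]
where $F$ is the average of $F_v$ over the torus.

As $h\to0$, the translation tends to zero and $v\to u$. The terms with $m\ge2$ in \eqref{expansion} do not contribute, because $\int_0^\omega\cos((m-1)\alpha\theta)\,d\theta=0$. Therefore
\begin{equation}\label{far}
\mathcal F_{r_0}(v)\to-\omega a_1\ne0 .
\end{equation}

By the restriction on $\alpha$, we can choose $\gamma$ with
\[
\frac p{p+1-\alpha}<\gamma<\min\Big\{\beta,\ \frac1{\alpha+1/2}\Big\}.
\]
Put $R=h^\gamma$, so that $(\rho+h)/R\to0$. The function $\eta=z^{-\alpha}(\chi_{r_0}-\chi_R)$ is real on both sides of $\Sigma$, since $\alpha\omega=\pi$. Let $f$ be the torus average of the vector field $(f_1,f_2)$. Stokes' theorem gives
\[
\mathcal F_{r_0}(v)-\mathcal F_R(v)=-2\re\int_\Sigma\eta\,\bar\partial F+\int_{\partial\Sigma}\eta\,f\cdot\nu .
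\]
We have $2\bar\partial F=\operatorname{div}f-i\operatorname{curl}f$. Up to sign, $\operatorname{div}f$, $\operatorname{curl}f$ and $f\cdot\nu$ are torus averages of components of $\delta v$, $\dd v$ and $\iota_\nu v$, because derivatives in $t$ average to zero. Moreover, $\|\eta\|_\Sigma\le C$ and $\|\eta\|_{\partial\Sigma}\le CR^{1/2-\alpha}$. Consequently,
\begin{equation}\label{transport}
|\mathcal F_{r_0}(v)-\mathcal F_R(v)|\le C\big(1+h^{1/2}R^{1/2-\alpha}\big)q_h(v)^{1/2}\to0 .
\end{equation}

It remains to estimate $\mathcal F_R(v)$. Apply Lemma~\ref{rigid} with $J=[Ch/R,\omega-Ch/R]$, where $C$ is large enough that $G\subset U$. The remaining rays fill a subset of $S_{Ch}$ of volume at most $ChR$, and $\|v\|_{S_{Ch}}\le C\sqrt h$ by Lemma~\ref{collar}. Their contribution is at most $CR^{-1-\alpha}\sqrt{hR}\sqrt h$. Thus
\[
|\mathcal F_R(v)|\le Ch^{-p}R^{p+1-\alpha}q_h(v)^{1/2}+ChR^{-\alpha-1/2}.
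\]
Both terms tend to zero by the choice of $\gamma$. This contradicts \eqref{far} and \eqref{transport}.
\end{proof}

As $\alpha$ decreases to $1/2$, the exponent in (a) decreases to $2p/(2p+1)$. Hence the range of $\beta$ in Corollary~\ref{cor}(i) cannot be extended beyond its endpoint. For $\rho=h^{p/(p+1)}$ we have $M_h\subset U$, and Theorem~\ref{main} provides a combination of discrete eigenforms for which the left side of (b) is $O(h^{p/(2p+2)})$. Letting $\alpha$ tend to $1/2$ in (b) shows that no larger exponent holds on all Lipschitz domains, for any method that produces Lagrange forms of degree $p$ on such meshes.

\section{Summary}

We have shown that nodal elements with the usual div--curl energy recover the Hodge spectrum of every compact Lipschitz domain in a smooth submanifold, provided that the boundary is averaged over a length $\rho$ with $h^{2p/(2p+1)}\ll\rho\ll1$. The construction can be carried out from a noise-free point cloud using local curved charts, and it recovers the eigenvalues, the eigenforms, and the Betti numbers. For Lagrange elements, the threshold exponent and the graph-norm exponent for harmonic forms are both optimal.

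Several questions remain. Our lower bounds concern piecewise polynomial elements, and we have not proved them for the smooth shape functions of Section~\ref{sec:cloud}. The endpoint $\beta=2p/(2p+1)$ is not settled. For random samples, we do not claim that the rate in Corollary~\ref{cor}(iii) is statistically optimal. Finally, the effects of numerical quadrature and of noise in the data have not been analyzed, and the method has not been tested numerically.

\appendix
\section{Proofs of Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{fit}]
This is the usual norming set argument \cite{We}. Since $M$ is Lipschitz, $M\cap B(x_i,R_0h/2)$ contains a ball of $\Mt$ of radius $cR_0h$, with $c$ independent of $R_0$. Project this ball onto any $d$-plane making a small angle with $T_{x_i}\Mt$. The image contains a Euclidean ball $B$ of comparable radius, and each point of $B$ is within $2h$ of a projected node of $K(i)$.

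A polynomial $P$ of bounded degree satisfies Markov's inequality $\sup_B|\nabla P|\le C(R_0h)^{-1}\sup_B|P|$. For large $R_0$, it follows that $\sup_B|P|$ is at most twice the maximum of $|P|$ on the projected nodes. The number of nodes in $K(i)$ is bounded, by separation. Hence the discrete $\ell^2$ norm is uniformly equivalent, on such polynomials, to the supremum norm over $|\xi|\le R_0h$.

Apply this first to affine functions on $T_{x_i}\Mt$. It shows that the tangential block of the covariance matrix of $K(i)$ is at least $ch^2$. The normal displacements are $O(h^2)$, so the other blocks are $O(h^3)$. Thus $T_i$ makes an angle $O(h)$ with $T_{x_i}\Mt$, and $\Mt$ is a uniformly smooth graph over $T_i$.

Now apply the norm equivalence on $T_i$. Least squares is an orthogonal projection in the discrete $\ell^2$ norm, so the fit is unique and satisfies the stated bound. The fit reproduces polynomials. Applying the bound to the difference between $z_i$ and its cubic Taylor polynomial gives the last assertions.
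\end{proof}

\begin{proof}[Proof of Lemma~\ref{round}]
Clearly $|\nabla^j\psi_0|\le C_j\rho^{-j}$. By Lemma~\ref{fit}, we have $\int_{\widehat M_i}\phi_i=\int_{\Mt}\phi_i+O(h^{d+3})$. On the support of $\phi_i$, the variable of integration is within $3h$ of $x_i$. On $\Mt$, the function $\sum_i\phi_i$ differs from the indicator of $M$ only within $Ch$ of $\partial M$, and this layer has volume at most $Ch\rho^{d-1}$ in any ball of radius $2\rho$. These facts give
\[
|\nabla^j(\widehat\psi-\psi_0)|\le C_j\frac h\rho\,\rho^{-j}.
\]

Near $M$, we have $\int_{\Mt}\kappa_\rho(x-y)\,dy=1+O(\rho)$ for $x\in\Mt$. By the exterior cone condition, there is $c_0>0$ such that $\psi_0\le1-3c_0$ outside the interior of $M$. Put $\tau_0=1-c_0$. Then $\psi\le\tau-c_0$ outside the interior of $M$, while $\psi>\tau$ at points of $M$ whose distance from $\partial M$ is at least $\rho$.

Suppose that $|\psi(x)-\tau|\le c$ with $c$ small. Then $x\in M$, and the kernel centered at $x$ has mass at least $(1-\tau)/2$ outside $M$. Hence $B(x,(1-c')\rho)$ meets $\partial M$ for some $c'>0$. The boundary has area at least $cr^{d-1}$ in small balls of radius $r$ centered on it. Since $\kappa$ is positive in the open unit ball, $\int_{\partial M}\kappa_\rho(x-y)\,dy\ge c/\rho$. Replacing $Z(x)$ by $Z(y)$ under the integral and using the divergence theorem, we find
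\[
Z\psi_0(x)=-\int_{\partial M}\kappa_\rho(x-y)\,Z\cdot\nu\,dy+O(1)\ge c/\rho .
\]
The same lower bound holds for $\widehat\psi$. This proves (i).

It follows that each flow line $s\mapsto\varphi_s(y)$, $|s|\le s_0$, crosses $\{\psi=\tau\}$ exactly once, at a time $s(y)\in(0,C_2\rho]$. In the fixed charts, the implicit function theorem and (i) show that $\partial U$ is a graph with bounded gradient. This proves (ii), and it shows that $s(y)$ is uniformly Lipschitz. On each flow line, map $[s(y),2C_2\rho]$ affinely onto $[0,2C_2\rho]$, and leave the rest of $U$ fixed. This map and its inverse have bounded Lipschitz constants in $(y,s)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{chart}]
If every $\widehat M_i$ is replaced by $\Mt$, the sums defining $\widehat a-\rho|W|^2$ and $\widehat b$ become $q_h(v_W)$ and $\|v_W\|_U^2$, because $\sum_i\phi_i=1$ on $M$. We compare the $i$th terms after dilating by $1/h$ about $x_i$, keeping the ambient components of $v_W$ unchanged.

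By Lemma~\ref{fit}, the two dilated graphs are bounded in $C^3$ and differ by $O(h^3)$ in $C^3$. The function $\phi_i$ has bounded derivatives and compact support in each graph. On its support, the derivatives of $v_W$ are bounded by $Cm_i$, where
\[
m_i=\max\{|W_j|:|x_j-x_i|\le(R_0+6)h\}.
\]
The function $(\rho/h)(\psi-\tau)$ has bounded derivatives of positive order in the dilated variables. By Lemma~\ref{round}(i), its tangential gradient is bounded below on its zero set, on each graph in the linear interpolation between the two graphs.

Along this interpolation, the zero set and its normal therefore move with speed $O(h^3)$. The metric and its first derivatives also change at the rate $O(h^3)$. Each dilated volume or boundary integral thus changes by at most $Ch^3m_i^2$. Undoing the dilation multiplies the mass term by $h^d$, and both the energy and the penalty by $h^{d-2}$. Since $h^d\sum_im_i^2\le C|W|^2$, summation over $i$ proves the lemma.
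\end{proof}

\end{document}
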